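\documentclass[12pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\piv}{\mathrm{piv}}
\DeclareMathOperator*{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Every class of VC dimension $d$ can be learned\\ by crediting $d$ examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every class of VC dimension $d$ has a proper learner with $(\eps,\delta)$-counterfactual credit attribution that credits at most $d$ of its examples and has polynomial sample complexity. This answers a question of Livni, Moran, Nissim and Pabbaraju, whose learner credits $O(d\log n)$ out of $n$ examples. The bound is exact: for some classes of VC dimension $d$, crediting $d-1$ examples is not enough, even for improper learners with arbitrarily large samples. A class-by-class characterization of the number of credits remains open.
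\end{abstract}

\section{Introduction}

When a model is trained on the work of others, it is natural to require that the learning algorithm say which works it relied on. Livni, Moran, Nissim and Pabbaraju~\cite{LMNP} formalized this requirement as \emph{counterfactual credit attribution} (CCA). Along with its hypothesis, the algorithm outputs a list of credited examples. Whenever an example is left off the list, the output must be distributed almost as if that example had never been seen. Closeness is measured by two parameters $\eps,\delta$, as in differential privacy~\cite{DMNS}. Crediting the whole sample is always allowed and conveys nothing, which leads to the question
\begin{center}
``How many examples does a learning algorithm have to credit?''
\end{center}

An algorithm that credits nothing is differentially private. Hence credit can be avoided exactly for the classes of finite Littlestone dimension~\cite{ALMM,BLM}. For all other classes the credited examples must be chosen with care: if they are fixed in advance~\cite{ABM}, or selected by a private rule~\cite{LMNP}, then error $\alpha$ requires $\Omega(1/\alpha)$ of them. An unrestricted choice can do much better. The support vector machine in $\R^p$ needs to credit only $p+1$ support vectors, and every stable compression scheme~\cite{BHMZ} behaves similarly. For a general class of VC dimension $d$, Livni et al.\ used boosting to credit $O(d\log n)$ out of $n$ examples, with $\eps=\delta=0$. They asked whether this number can be made independent of $n$, possibly by allowing positive $\eps$ and $\delta$.

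We answer this question and find the optimal number. Crediting $d$ examples always suffices (Theorem~\ref{thm:upper}), and crediting $d-1$ does not (Theorem~\ref{thm:lower}). We also determine the exact number for some standard classes. For half-spaces in $\R^p$ it is $p$.

Both directions start from an idea of Alon, Livni, Malliaris and Moran~\cite{ALMM}. They used Ramsey's theorem to find a large set on which the predictions of an arbitrary algorithm depend only on the order of the points, and observed that a sample point across which the predictions \emph{jump} cannot be kept private. Here we count the jumps. For the lower bound, each jump must be paid for with a credit. For the upper bound we run the argument in reverse: a suitable learning rule has at most $d$ jumps, and it does not depend on the examples at which it does not jump.

\subsection{Credit attribution vs.\ sample compression}

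Livni et al.\ pointed out that their question is related to the conjecture that every class of VC dimension $d$ has a sample compression scheme of size $O(d)$~\cite{FW}. One direction of this relation is simple. Run the exponential mechanism~\cite{MT} over all messages of a compression scheme that can be formed from the sample, and credit the examples in the chosen message. This already removes the dependence on $n$, for $\eps>0$ and even with $\delta=0$. We have not seen this observation recorded, but we regard it as the baseline. It gives $2^{O(d)}$ credits with the scheme of Moran and Yehudayoff~\cite{MY}, and $O(d^2\log^2 d)$ credits with the recent scheme of Cai et al.~\cite{Cai}. For proper learning it gives $2^{O(d)}$ credits, by a theorem of Chernikov~\cite{Che}.

The linear compression conjecture is still open. Moreover, recent preprints refute its version for stable schemes~\cite{Stable} and show that proper schemes can require exponential size~\cite{Proper}. Our learner is proper, is stable in the approximate sense of CCA, and retains just $d$ examples. This is possible because it does not reconstruct its hypothesis from these examples alone. It also uses the rest of the sample, in a way that is insensitive to any single example.

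\paragraph{Organization}
Section~\ref{sec:results} states the results and Section~\ref{sec:pre} collects definitions and tools. The upper bounds are proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:cor} combines them.

\section{Main Results}\label{sec:results}

The terms used below are defined in Section~\ref{sec:pre}. The first theorem answers the question of~\cite{LMNP}.

\begin{theorem}[$d$ credits suffice]\label{thm:upper}
Let $\cH$ have VC dimension $d\ge1$ and let $\eps,\delta\in(0,1)$. There is a proper $(\eps,\delta)$-CCA algorithm that never credits more than $d$ examples and has the following guarantee. On every sample $S$ of size $n\geq1$, with probability at least $1-\delta/(n+1)^2$, its output satisfies
\[
L_S(h)\le\min_{g\in\cH}L_S(g)+O\left(\frac{d^3\bigl(d\log(2nd/\eps)+\log(1/\delta)\bigr)^2}{\eps n}\right).
\]
Consequently, $\cH$ has an $(\alpha,\beta)$-accurate learner of this kind that uses $\tilde O\bigl(\frac{d^5}{\eps\alpha}\bigr)$ examples in the realizable case and $\tilde O\bigl(\frac{d^5}{\eps\alpha}+\frac d{\alpha^2}\bigr)$ examples in the agnostic case.
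\end{theorem}

Here $\tilde O$ hides factors polylogarithmic in $d/(\alpha\beta\eps\delta)$.

Say that $\cH$ \emph{contains $s$ independent thresholds} if for every $N$ there are distinct points $x_{j,t}$, for $j\in[s]$ and $t\in[N]$, such that for every $a\in[N]^s$ some $h\in\cH$ satisfies $h(x_{j,t})=1[t\ge a_j]$ for all $j,t$.

\begin{theorem}[Each independent threshold costs a credit]\label{thm:lower}
Suppose that $\cH$ contains $s\geq1$ independent thresholds. Let $A$ be a possibly improper $(\eps,\delta)$-CCA algorithm, with any finite $\eps$, whose expected loss on $n$ examples is at most $\alpha$ for every realizable distribution. Then its set $R$ of credited examples satisfies
\[
\sup_{D\text{ realizable}}\ \Ex_{S\sim D^n,\ (h,R)\sim A(S)}|R|\ \ge\ (1-2\alpha)s-n\delta .
\]
In particular, if $\alpha<\frac1{4s}$ and $\delta\le\frac1{2n}$, then $A$ sometimes credits at least $s$ examples.
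\end{theorem}

If a larger sample is allowed, the VC dimension in Theorem~\ref{thm:upper} can be replaced by the degree of the growth function $\Pi_\cH$.

\begin{theorem}[Polynomial growth]\label{thm:growth}
Suppose that $\Pi_\cH(n)=o(n^{k+1})$ for an integer $k\ge0$, and let $\alpha,\eps\in(0,1)$. There is $c>0$ such that for all large $n$ there is a proper $(\eps,e^{-cn})$-CCA algorithm that never credits more than $k$ examples and that, on every sample $S$ of size $n$, achieves $L_S(h)\le\min_{g\in\cH}L_S(g)+\alpha$ with probability at least $1-e^{-cn}$.
\end{theorem}

The \emph{credit number} of a class is the least number of credits with which it can be learned.

\begin{corollary}[Credit numbers]\label{cor:main}\
\begin{enumerate}
\item The largest credit number of a class of VC dimension $d\ge1$ is exactly $d$.
\item The credit number of half-spaces in $\R^p$ is $p$, and that of axis-aligned boxes in $\R^p$ is $2p$.
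\item The classifiers computed by a fixed ReLU architecture with $p$ real parameters have credit number at most $p$, whatever the depth.
\end{enumerate}
\end{corollary}

\section{Preliminaries}\label{sec:pre}

\subsection{PAC learning}

Let $\cH\subseteq\{0,1\}^X$ be nonempty. A \emph{sample} is a finite indexed family $S=((x_i,y_i))_{i}$ of examples from $X\times\{0,1\}$. The index set is $[n]=\{1,\dots,n\}$ unless stated otherwise. We write $L_S(h)$ for the fraction of examples in $S$ on which $h$ errs, and $L_D(h)$ for the probability that $h$ errs under a distribution $D$. The distribution is \emph{realizable} if $L_D(h)=0$ for some $h\in\cH$.

An algorithm is \emph{$(\alpha,\beta)$-accurate} with $n$ examples if, for every realizable $D$ and for $S\sim D^n$, its output has $L_D(h)\le\alpha$ with probability at least $1-\beta$. In the agnostic case $D$ is arbitrary and the requirement is $L_D(h)\le\inf_{g\in\cH}L_D(g)+\alpha$. The algorithm is \emph{proper} if it always outputs a member of $\cH$. We make the usual measurability assumptions when discussing general distributions.

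The \emph{growth function} $\Pi_\cH(n)$ is the largest number of patterns that $\cH$ induces on $n$ points. We use the following standard facts about a class of VC dimension at most $d$, where $d\geq1$ (see~\cite{AB}). Sauer's lemma gives $\Pi_\cH(n)\le(n+1)^d$. For every $D$, with probability at least $1-\beta$ over $S\sim D^n$, all $h\in\cH$ satisfy
\begin{equation}\label{eq:vc}
L_D(h)\le2L_S(h)+\xi\quad\text{and}\quad|L_D(h)-L_S(h)|\le\sqrt\xi,\qquad\text{where }\xi=O\Bigl(\frac{d\log(2n)+\log(1/\beta)}n\Bigr).
\end{equation}
We also need the density bound for one-inclusion graphs.

\begin{lemma}[Haussler, Littlestone and Warmuth~\cite{HLW}]\label{lem:hlw}
If $V\subseteq\{0,1\}^m$ has VC dimension at most $d$, then $V$ spans at most $d|V|$ edges of the cube.
\end{lemma}

Applying the lemma to the sets $\{v\in V:w(v)>t\}$ and integrating over $t>0$ gives its weighted form (cf.~\cite{Hau}): for every $w:V\to[0,\infty)$,
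\begin{equation}\label{eq:hlw}
\sum_{\text{edges }\{v,v'\}\subseteq V}\min\{w(v),w(v')\}\le d\sum_{v\in V}w(v).
\end{equation}

\subsection{Credit attribution}

Two distributions $P,P'$ are \emph{$(\eps,\delta)$-indistinguishable} if $P(E)\le e^\eps P'(E)+\delta$ and $P'(E)\le e^\eps P(E)+\delta$ for all events $E$.

We consider randomized algorithms $A$ that accept samples of every size and output a pair $(h,R)$, where $h$ is a hypothesis and $R$ is the set of indices of the credited examples. Repeated examples count as separate records. We write $S_{-i}$ for the sample obtained by deleting the $i$'th example. The other examples keep their indices.

\begin{definition}[Counterfactual credit attribution~\cite{LMNP}]
An algorithm $A$ is \emph{$(\eps,\delta)$-CCA} if the following holds for every sample $S$ and every index $i$. Either $A(S)$ credits $i$ with probability one, or the distribution of $A(S)$ conditioned on $i\notin R$ is $(\eps,\delta)$-indistinguishable from $A(S_{-i})$.
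\end{definition}

The definition compares whole outputs, including the credited sets. The \emph{credit number} of $\cH$ is the least $k$ with the following property: for all $\alpha,\beta,\eps>0$ there is a sequence $\delta_n=n^{-\omega(1)}$ such that, for all large $n$, some $(\eps,\delta_n)$-CCA algorithm is $(\alpha,\beta)$-accurate with $n$ examples and never credits more than $k$ of them.

\subsection{Additional notation}

Fix a well-order $\prec$ of $\cH$. For a sample $S$ let $\Delta_S(g,h)=\{i:g(x_i)\ne h(x_i)\}$. Let $\exc_S(h)$ be the number of mistakes of $h$ on $S$ minus the least number of mistakes of a member of $\cH$.

We say that $h\in\cH$ \emph{leads} a set of indices $T$ if $T$ meets $\Delta_S(g,h)$ for every $g\prec h$. That is, $h$ is the first hypothesis with its pattern on $T$. Every pattern of $\cH$ on $T$ has exactly one leader, and a hypothesis that leads $T$ also leads every superset of $T$. For a set of indices $Q$ define
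\[
\gap_S(h,Q)=\min\bigl\{|\Delta_S(g,h)|\ :\ g\prec h,\ \ \Delta_S(g,h)\cap Q=\emptyset\bigr\},
\]
with $\min\emptyset=\infty$. Thus the gap is the number of examples outside $Q$ that must be deleted before $h$ ceases to lead the sample.

Two tuples $t,t'\in\N^r$ have the same \emph{order type} if $t_i<t_j\iff t'_i<t'_j$ for all $i,j$. We use Ramsey's theorem in the following form, which is derived from the usual one in Appendix~\ref{app:ramsey}.

\begin{lemma}[Ramsey~\cite{Ram}]\label{lem:ramsey}
For all $r,q,B$ there is $N$ with the following property. For every function $F$ on $[N]^r$ with at most $q$ values there is a set $Y\subseteq[N]$ of size $B$ such that, on $Y^r$, the value of $F$ depends only on the order type of its argument.
\end{lemma}

We call such a set $Y$ \emph{homogeneous}.

\section{Learning with few credits}\label{sec:upper}

This section proves Theorems~\ref{thm:upper} and~\ref{thm:growth}.

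\subsection{Proof overview}

We look for an accurate hypothesis $h$ and a small set $Q$ such that $\gap_S(h,Q)$ is large. Only polynomially many pairs have a positive gap, and deleting an example outside $Q$ changes the gap by at most one. A standard private selection rule can therefore choose such a pair, output $h$, and credit $Q$. The main task is to show that a pair exists.

\paragraph{Homogeneous sets and jumps}
Consider the rule that outputs the first hypothesis consistent with $m$ examples, and let each example range over its own row of candidates. As in~\cite{ALMM}, we pass to a homogeneous set. There, the prediction at a point of row $j$ depends only on whether this point comes before the $j$'th example, equals it, or comes after it. If the prediction is constant along the row, then the $j$'th example can be replaced without changing the output. If it jumps, then each position of the $j$'th example gives a different pattern. The growth function therefore limits the number of rows that jump. The examples in these rows form $Q$, and the freedom to replace all the others yields a large gap.

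\paragraph{A polynomial bound}
By Sauer's lemma, this argument already shows that $d$ credits suffice, but it needs an enormous sample. For Theorem~\ref{thm:upper} we replace the homogeneous set by a random subsample, and the jumps by \emph{pivotal} examples, whose removal changes the leader. Pivotal examples correspond to edges of the one-inclusion graph, so on average there are fewer than $d+1$ of them. On the other hand, if no $d$ examples give $h$ a large gap, then a sparse random set that $h$ leads almost always contains $d+1$ pivotal examples.

Representing each pattern by its first hypothesis is a common device. The closest use that we know of is by Cai et al.~\cite{Cai}, who separate such hypotheses from their predecessors by a net.

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:growth}}

Given $d\ge1$ and $\eps,\delta\in(0,1)$, put
\[
\ell_n=2d\ln\Bigl(n+\frac{8d}\eps\Bigr)+\ln\frac8\delta,\qquad\tau_n=\frac{4\ell_n}\eps .
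\]
The theorems follow from three lemmas.

\begin{lemma}[Large gaps give credit attribution]\label{lem:select}
Suppose that $k$ and the VC dimension of $\cH$ are at most $d$. Let $(b_n)_{n\ge0}$ satisfy $0\le b_n-b_{n-1}\le1$. There is a proper $(\eps,\delta)$-CCA algorithm that never credits more than $k$ examples and has the following guarantee. If a sample $S$ of size $n$ admits a pair $(h,Q)$ with
\[
|Q|\le k,\qquad\gap_S(h,Q)\ge2\tau_n,\qquad\exc_S(h)\le b_n-2\tau_n,
\]
then with probability at least $1-\delta/(n+1)^2$ the output $\hat h$ has $\exc_S(\hat h)\le b_n$.
\end{lemma}

\begin{lemma}[Homogeneous sets give large gaps]\label{lem:homog}
Suppose that $\Pi_\cH(n)=o(n^{k+1})$. For every $\alpha>0$ there is $\gamma>0$ such that every sample $S$ of size $n\ge1$ admits a pair $(h,Q)$ with $|Q|\le k$, $\gap_S(h,Q)\ge\gamma n$ and $\exc_S(h)\le\alpha n$.
\end{lemma}

\begin{lemma}[Large gaps at polynomial cost]\label{lem:poly}
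Suppose that $\cH$ has VC dimension at most $d$, and let $\kappa\ge1$. Every sample $S$ of size $n\ge1$ admits a pair $(h,Q)$ with $|Q|\le d$, $\gap_S(h,Q)\ge\kappa$ and
\[
\exc_S(h)\le16(d+1)^3\,\kappa\,\ln\bigl(4(d+1)(n+1)^d\bigr).
\]
\end{lemma}

The lemmas are proved in the next three subsections.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $e_n=34(d+1)^3\tau_n\ell_n=136(d+1)^3\ell_n^2/\eps$ and $b_n=\min\{n,e_n\}$. As a function of a real variable $n\ge0$, the quantity $\ell_n^2$ is increasing. It is also concave, because its second derivative is $4d(2d-\ell_n)/(n+8d/\eps)^2<0$. Hence $b_n$ is increasing and concave. Since $b_0=0$ and $b_1\le1$, its increments lie in $[0,1]$. We use the algorithm of Lemma~\ref{lem:select} with $k=d$.

We claim that $\exc_S(\hat h)\le e_n$ with probability at least $1-\delta/(n+1)^2$. This is trivial if $e_n\ge n$, so assume that $b_n=e_n$. Apply Lemma~\ref{lem:poly} with $\kappa=2\tau_n$. Since $\ln(4(d+1)(n+1)^d)\le\ell_n$, the resulting pair has
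\[
\exc_S(h)\le32(d+1)^3\tau_n\ell_n\le b_n-2\tau_n,
\]
and the claim follows from Lemma~\ref{lem:select}. Dividing by $n$ gives the stated bound on $L_S$. For the sample complexity bounds, replace $\delta$ by $\min\{\delta,\beta/2\}$ and apply~\eqref{eq:vc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
The VC dimension of $\cH$ is finite. Let $d\geq 1$ be an upper bound on it and on $k$. Let $\gamma$ be given by Lemma~\ref{lem:homog} for the parameter $\alpha/2$. We may assume that $\gamma\le\alpha/2$. Set $c=\eps\gamma/16$, and for a given sample size $n$ set $\delta=e^{-cn}$. Then $2\tau_n=\gamma n/2+O(\log n)$, which is at most $\gamma n$ for large $n$. Apply Lemma~\ref{lem:select} with this $\delta$ and the sequence $b_m=\alpha m$. The pair supplied by Lemma~\ref{lem:homog} meets its requirements.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:select}}

The algorithm is the exponential mechanism~\cite{MT} with a default option, in the spirit of the stability-based selection rules of~\cite{TS,BNS}.

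\begin{proof}
Let $\lambda=\eps/4$. On a sample $S$ of size $n$, give each pair $(h,Q)$ with $h\in\cH$ and $|Q|\le k$ the \emph{score}
\[
\min\bigl\{\gap_S(h,Q),\ b_n-\exc_S(h)\bigr\}.
\]
Call the pair a \emph{candidate} if its score is positive. The hypothesis of a candidate leads the whole sample, so by Sauer's lemma there are at most $(n+1)^{2d}$ candidates. Add a default option $\bot$ with score $\tau_n$.

The algorithm chooses among the candidates and $\bot$ with probability proportional to the weight $e^{\lambda\cdot\text{score}}$. If it chooses $(h,Q)$, it outputs $h$ and credits $Q$. If it chooses $\bot$, it outputs the first member of $\cH$ and credits nothing. The weight of $\bot$ is
\begin{equation}\label{eq:bot}
e^{\ell_n}\ge\frac8\delta(n+1)^{2d}.
\end{equation}

\emph{Accuracy.} A pair as in the statement has weight at least $e^{2\ell_n}$. Hence $\bot$ is chosen with probability at most $e^{-\ell_n}\le\delta/(n+1)^2$. Every candidate has $\exc_S(h)<b_n$.

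\emph{Attribution.} Fix $S$ and $i$. Let $P$ be the distribution of the choice on $S$ conditioned on $i\notin R$. It is proportional to the weights of $\bot$ and of the candidates with $i\notin Q$. Let $P'$ be the distribution of the choice on $S_{-i}$.

Suppose that $i\notin Q$. Then $\gap_S(h,Q)$ and $\gap_{S_{-i}}(h,Q)$ are minima over the same set of hypotheses, so they are both infinite or differ by at most $1$. Passing from $S$ to $S_{-i}$ also changes each of $\exc_S(h)$ and $b_n$ by at most $1$. So the score of $(h,Q)$ changes by at most $2$. The score of $\bot$ changes by
\[
\tau_n-\tau_{n-1}=\frac{8d}\eps\ln\Bigl(1+\frac1{n-1+8d/\eps}\Bigr)\le1 .
\]

Let $C$ consist of $\bot$ and the pairs that are candidates for both samples. On $C$ the two weights agree up to a factor $e^{2\lambda}$. Therefore $P(\cdot\mid C)$ and $P'(\cdot\mid C)$ agree pointwise up to a factor $e^{4\lambda}=e^\eps$.

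A pair with $i\notin Q$ that is a candidate for only one of the samples has score at most $2$ there, and so has weight less than $2$. By~\eqref{eq:bot}, applied to $n$ and to $n-1$, each of $P$ and $P'$ gives the complement of $C$ probability at most $\delta/4$. Thus, for every event $E$,
\[
P(E)\le P(E\mid C)+\frac\delta4\le e^\eps P'(E\mid C)+\frac\delta4\le e^\eps P'(E)+(e^\eps+1)\frac\delta4\le e^\eps P'(E)+\delta .
\]
The reverse inequality is proved in the same way. The output is a fixed function of the choice, so the algorithm is $(\eps,\delta)$-CCA.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:homog}}

\begin{proof}
Fix $S$ and a hypothesis $h^*\in\cH$ with $\exc_S(h^*)=0$. Call $h$ \emph{close} if $|\Delta_S(h,h^*)|\le\alpha n$. A close hypothesis has $\exc_S(h)\le\alpha n$. For a tuple of indices $T\in[n]^m$, let $f(T)$ be the first hypothesis that agrees with $h^*$ on the points indexed by $T$.

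We choose three constants, none of which depends on $S$. Since the VC dimension is finite, \eqref{eq:vc} gives an $m$ such that $f(T)$ is close with probability at least $1/2$ for a uniformly random $T\in[n]^m$. By the growth assumption there is $B\ge2$ with
\begin{equation}\label{eq:B}
\Pi_\cH\bigl((k+1)B\bigr)<B^{k+1}.
\end{equation}
Finally, let $N$ be given by Lemma~\ref{lem:ramsey} for $m+1$ arguments, $2^m$ values, and a homogeneous set of size $mB$.

Consider an array of indices $u_{j,t}\in[n]$, with $j\in[m]$ and $t\in[N]$, and write $z_{j,t}$ for the sample point with index $u_{j,t}$. Each $a\in[N]^m$ selects the tuple $T_a=(u_{1,a_1},\dots,u_{m,a_m})$.

\begin{claim}\label{cl:collision}
For every array there are $a,a'\in[N]^m$ that agree in at most $k$ coordinates and satisfy $f(T_a)=f(T_{a'})$.
\end{claim}

\begin{proof}
Let $Y$ be a homogeneous set of size $mB$ for the function
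\[
F(a,t)=\bigl(f(T_a)(z_{j,t})\bigr)_{j\in[m]}\in\{0,1\}^m .
\]
Split $Y$ into consecutive blocks $Y_1<\dots<Y_m$ of size $B$, and consider only $a\in Y_1\times\dots\times Y_m$. For $t\in Y_j$, the order type of $(a,t)$ is determined by $j$ and the sign of $t-a_j$. So there are functions $\phi_j:\{-1,0,1\}\to\{0,1\}$ with
\[
f(T_a)(z_{j,t})=\phi_j\bigl(\mathrm{sign}(t-a_j)\bigr)\qquad\text{for all }t\in Y_j .
\]
Say that row $j$ \emph{jumps} if $\phi_j$ is not constant.

Suppose that row $j$ jumps and that $a_j<a'_j$. At $z_{j,a_j}$ the hypotheses $f(T_a)$ and $f(T_{a'})$ take the values $\phi_j(0)$ and $\phi_j(-1)$. At $z_{j,a'_j}$ they take the values $\phi_j(1)$ and $\phi_j(0)$. So they differ on at least one of these two points. If $k+1$ rows jumped, then varying the corresponding coordinates of $a$ would give $B^{k+1}$ patterns on at most $(k+1)B$ points, contradicting~\eqref{eq:B}. Hence at most $k$ rows jump.

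Now suppose that row $j$ does not jump. For $t\in Y_j$, taking $a_j=t$ shows that $h^*(z_{j,t})=\phi_j(0)$. Since $\phi_j$ is constant, \emph{every} $f(T_a)$ agrees with $h^*$ on $z_{j,t}$ for all $t\in Y_j$.

Choose $a,a'$ that agree exactly in the rows that jump. Then $f(T_a)$ agrees with $h^*$ on $T_{a'}$, so $f(T_{a'})\preceq f(T_a)$. By symmetry the two hypotheses are equal.
\end{proof}

Now draw the entries of the array independently and uniformly from $[n]$. With probability at least $2^{-N^m}$, all the hypotheses $f(T_a)$ are close. To see this, start from a single random tuple and replace its coordinates, one at a time, by $N$ independent copies. If all the tuples present before a step give close hypotheses with probability $p$, then by Jensen's inequality this probability is at least $p^N$ after the step.

By Claim~\ref{cl:collision} and a union bound, there are \emph{fixed} $a,a'$, agreeing in at most $k$ coordinates, such that
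\[
\Pr\bigl[f(T_a)=f(T_{a'})\text{ and this hypothesis is close}\bigr]\ge\gamma_0:=2^{-N^m}N^{-2m}.
\]
Fix the array entries shared by $T_a$ and $T_{a'}$ so that the conditional probability is still at least $\gamma_0$, and let $Q$ be the set of their values. Then $|Q|\le k$. Under this conditioning, $T_a$ and $T_{a'}$ are independent and identically distributed. Hence $\sum_{h\text{ close}}\Pr[f(T_a)=h]^2\ge\gamma_0$, and so some close $h$ has $\Pr[f(T_a)=h]\ge\gamma_0$.

Let $g\prec h$ agree with $h$ on $Q$. Whenever $f(T_a)=h$, some entry of $T_a$ lies in $\Delta_S(g,h)$, and it must be one of the entries that were not fixed. Therefore $\gamma_0\le m|\Delta_S(g,h)|/n$. This proves the lemma with $\gamma=\gamma_0/m$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:poly}}

\begin{proof}
Set
\[
\theta=1-\frac1{2(d+1)},\qquad\rho=\frac1{4(d+1)^2\kappa}.
\]
For $h\in\cH$ and $T\subseteq[n]$ let $w(h,T)=\rho^{|T|}\theta^{M(h,T)}$, where $M(h,T)$ is the number of $i\in T$ with $h(x_i)\ne y_i$. Draw a pair $(h,T)$ \emph{such that $h$ leads $T$}, with probability proportional to $w(h,T)$. Such an $h$ also leads $[n]$, so it takes at most $(n+1)^d$ values.

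Call $i\in T$ \emph{pivotal} if $h$ does not lead $T\setminus\{i\}$, and let $\piv(h,T)$ be the number of pivotal indices. Call $h$ \emph{fragile} if $\gap_S(h,Q)<\kappa$ for every $Q$ of size at most $d$. We need a hypothesis that is not fragile and has small excess.

\begin{claim}\label{cl:few}
$\Pr[\piv(h,T)\le d]\ge\frac1{2d+1}$.
\end{claim}

\begin{proof}
Fix $T$. The patterns of $\cH$ on $T$ form a set $V\subseteq\{0,1\}^T$ of VC dimension at most $d$. Identify each pattern with its leader $h$, and give it the weight $w(h,T)$.

If $i$ is pivotal for $h$, then some $g\prec h$ differs from $h$ on $T$ exactly at $i$. This gives an edge of $V$ in direction $i$, whose endpoints are $h$ and an earlier leader. Different pairs $(h,i)$ give different edges, since $h$ is always the later endpoint. The weights of the endpoints of an edge differ by a factor $\theta$. Hence~\eqref{eq:hlw} gives
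\[
\theta\sum_{h\text{ leads }T}w(h,T)\,\piv(h,T)\le d\sum_{h\text{ leads }T}w(h,T).
\]
Summing over $T$ shows that $\Ex[\piv(h,T)]\le d/\theta$. By Markov's inequality, $\piv(h,T)\ge d+1$ has probability at most $\frac d{\theta(d+1)}=\frac{2d}{2d+1}$.
\end{proof}

\begin{claim}\label{cl:many}
If $h$ is fragile and has positive probability, then $\Pr[\piv(h,T)\le d\mid h]\le\frac1{4(d+1)}$.
\end{claim}

\begin{proof}
For each $Q$ of size at most $d$, fix a set $\Delta_Q$ of the form $\Delta_S(g,h)$, with $g\prec h$, that is disjoint from $Q$ and has fewer than $\kappa$ elements. Every $T$ that $h$ leads meets all these sets. For such a $T$ define
\[
i_j=\min\bigl(T\cap\Delta_{\{i_1,\dots,i_{j-1}\}}\bigr),\qquad j=1,\dots,d+1 .
\]
These indices are distinct. Let $U(T)$ be the union of the $d+1$ sets $\Delta_Q$ that were used, so that $|U(T)|\le(d+1)\kappa$.

Suppose that $\piv(h,T)\le d$. Then some $i_j$ is not pivotal, and so $h$ leads $T'=T\setminus\{i_j\}$. The same procedure, applied to $T'$, begins with $i_1,\dots,i_{j-1}$. Hence $i_j\in U(T')$. Thus $T$ is obtained from a set $T'$ that $h$ leads by adding one element of $U(T')$, and $w(h,T)\le\rho\,w(h,T')$. It follows that
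\[
\sum_{\substack{T:\ h\text{ leads }T\\\piv(h,T)\le d}}w(h,T)\le(d+1)\kappa\rho\sum_{T':\ h\text{ leads }T'}w(h,T').
\]
Finally, $(d+1)\kappa\rho=\frac1{4(d+1)}$.
\end{proof}

By the two claims, $h$ is not fragile with probability at least $\frac1{2d+1}-\frac1{4(d+1)}\ge\frac1{4(d+1)}$. So there is a hypothesis $h_0$ that is not fragile and satisfies
\begin{equation}\label{eq:heavy}
\Pr[h=h_0]\ge\frac1{4(d+1)(n+1)^d}.
\end{equation}

It remains to bound its excess. Put $r=\frac{1+\rho\theta}{1+\rho}$. For every $g\in\cH$,
\[
\sum_{T\subseteq[n]}w(g,T)=(1+\rho)^n\,r^{M(g,[n])}.
\]
Let $h^*$ minimize the number of mistakes on $S$. For each $T$, the leader of the pattern of $h^*$ on $T$ has weight $w(h^*,T)$. The normalizing constant of our distribution is therefore at least $(1+\rho)^nr^{M(h^*,[n])}$, and so $\Pr[h=h_0]\le r^{\exc_S(h_0)}$. Also,
\[
\ln\frac1r\ge1-r=\frac{\rho(1-\theta)}{1+\rho}\ge\frac1{16(d+1)^3\kappa}.
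\]
Together with~\eqref{eq:heavy}, this gives the required bound on $\exc_S(h_0)$.
\end{proof}

\section{A lower bound on the number of credits}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}.

\subsection{Proof overview}

Think of the $s$ thresholds as $s$ rows. An algorithm that credits fewer than $s$ examples leaves some row uncredited, and we would like to conclude that it learns this row privately. This does not follow directly, since the uncredited row may depend on the data and the CCA guarantee is only conditional.

We adapt the Ramsey argument of~\cite{ALMM}, which has a precursor for proper learners in~\cite{Bun}. The quantity that we make homogeneous is the probability of a joint event: the hypothesis predicts $1$ at a given point, \emph{and} nothing in the row of this point is credited. This quantity can jump by only about $\delta$ across an example of the row, so it is nearly constant along the row. An uncredited row is therefore predicted no better than by a coin toss.

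To bound the jumps, \cite{ALMM} used binary search. We use instead the sharper argument of Dharangutte and Sanyal~\cite{DS}, which is based on Hilbert's inequality.

\subsection{Proof of Theorem~\ref{thm:lower}}

We need the argument of~\cite{DS} for measures of total mass at most one. Appendix~\ref{app:hilbert} gives the proof.

\begin{lemma}\label{lem:hilbert}
Let $K\ge3$ and let $P$ be a distribution on $\{0,1\}^K$. Let $\nu_1,\dots,\nu_K$ be measures on $\{0,1\}^K$ of total mass at most $1$, with $\nu_a(E)\le e^\eps P(E)+\delta$ for all $a$ and $E$. Suppose that the differences $\nu_a(v_b=1)-\nu_b(v_a=1)$, for $a<b$, are all at least $\gamma$ or all at most $-\gamma$. Then
\[
\gamma\le\delta+\frac{\pi e^{\eps/2}}{\ln K-1}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\eta>0$. Choose $K\ge3$ with $\pi e^{\eps/2}/(\ln K-1)\le\eta$, and an even integer $B\ge\max\{2K+n,\,2n^2/\eta\}$. Take independent thresholds $x_{j,t}$ with $N$ sufficiently large.

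A sample of these points is described by its \emph{positions} $t\in[N]^n$ and by a list $\sigma=((j_i,y_i))_{i\le n}$ of rows and labels. Its $i$'th example is $(x_{j_i,t_i},y_i)$. For a row $j$ and a position $u\in[N]$ let
\[
p_{\sigma,j}(t;u)=\Pr\bigl[h(x_{j,u})=1\text{ and no }i\in R\text{ has }j_i=j\bigr],
\]
where $(h,R)$ is the output of $A$ on this sample. Apply Lemma~\ref{lem:ramsey} to the function
\[
F(t,u)=\bigl(\lfloor p_{\sigma,j}(t;u)/\eta\rfloor\bigr)_{\sigma,j},
\]
whose number of values is bounded independently of $N$. We obtain a set $Y\subseteq[N]$ of size $sB$ such that each $p_{\sigma,j}$ varies by at most $\eta$ over the tuples in $Y^{n+1}$ of any one order type.

\begin{claim}[Uncredited rows have small jumps]\label{cl:jump}
Let $t_1,\dots,t_n,u,u'\in Y$ be distinct. Suppose that $u<t_i<u'$, that no other entry of $t$ lies between $u$ and $u'$, and that $j_i=j$. Then $|p_{\sigma,j}(t;u')-p_{\sigma,j}(t;u)|\le\delta+3\eta$.
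\end{claim}

We prove the claim in the next subsection. Split $Y$ into consecutive blocks $Y_1<\dots<Y_s$ of size $B$. Let $D$ choose $j\in[s]$ and $u\in Y_j$ uniformly and return the point $x_{j,u}$, labelled $1$ if and only if $u$ lies in the upper half of $Y_j$. This distribution is realizable.

Call a sample from $D^n$ \emph{spread} if no two of its positions are equal or adjacent in $Y$. This fails with probability at most $3\binom n2/B\le\eta$. Fix a spread sample $S$, with description $(\sigma,t)$. Let $n_j$ be the number of its examples in row $j$, and let $q_j$ be the probability that none of them is credited. Write $p_j(u)=p_{\sigma,j}(t;u)$.

Let $u<u'$ be elements of $Y_j$ that are not sample positions. There are at most $n_j$ sample positions between them. All of these belong to row $j$, and any two are separated by an unused element of $Y_j$. We apply Claim~\ref{cl:jump} across each of them, or homogeneity if there are none, and get
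\[
|p_j(u')-p_j(u)|\le n_j(\delta+3\eta)+\eta .
\]
It follows that
\[
\Pr[h(x_{j,u})=1]+\Pr[h(x_{j,u'})=0]\ \ge\ p_j(u)+q_j-p_j(u')\ \ge\ q_j-n_j(\delta+3\eta)-\eta .
\]
If $u$ is in the lower half of $Y_j$ and $u'$ is in the upper half, then both events on the left are mistakes.

Match the two halves into $B/2$ pairs. At most $n$ pairs, which is at most an $\eta$ fraction, contain a sample position. So twice the expected loss on row $j$ is at least $q_j-n_j(\delta+3\eta)-2\eta$. At least $s-|R|$ rows are uncredited, and hence $\sum_jq_j\ge s-\Ex[\,|R|\mid S\,]$. Summing over the rows gives
\[
2s\,\Ex[L_D(h)\mid S]+\Ex[\,|R|\mid S\,]\ \ge\ s-n\delta-(3n+2s)\eta .
\]
For samples that are not spread the left side is still nonnegative. Averaging over $S\sim D^n$ therefore gives
\[
2s\alpha+\Ex|R|\ \ge\ s-n\delta-3(n+s)\eta .
\]
Since $\eta>0$ was arbitrary, the bound on the supremum follows. If $\alpha<\frac1{4s}$ and $\delta\le\frac1{2n}$, this bound exceeds $s-1$.
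\end{proof}

\subsection{Proof of Claim~\ref{cl:jump}}

\begin{proof}
Move the positions smaller than $t_i$ to the bottom of $Y$ and the positions larger than $t_i$ to the top of $Y$, preserving their order. At least $2K$ elements of $Y$ remain in between. Choose among them
\[
c_1<u_1<c_2<u_2<\dots<c_K<u_K .
\]
Let $S_a$ be the sample with rows and labels $\sigma$ in which the $i$'th example has position $c_a$ and the others have their new positions. Deleting the $i$'th example from $S_a$ gives a sample $S_-$ that does not depend on $a$.

Associate with a hypothesis $h$ the vector $v=(h(x_{j,u_b}))_{b\in[K]}$, and let $P$ be the distribution of $v$ under $A(S_-)$. Define
\[
\nu_a(E)=\Pr_{A(S_a)}\bigl[v\in E\text{ and no example of row }j\text{ is credited}\bigr].
\]
The event in this definition implies that $i\notin R$. If $A(S_a)$ credits $i$ with probability one, then $\nu_a=0$. Otherwise the CCA property gives
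\[
\nu_a(E)\le\Pr_{A(S_a)}[v\in E\mid i\notin R]\le e^\eps P(E)+\delta .
\]

Let $a<b$. The positions of $S_a$ followed by $u_b$ have the order type of $(t,u')$. The positions of $S_b$ followed by $u_a$ have the order type of $(t,u)$. By homogeneity, $\nu_a(v_b=1)-\nu_b(v_a=1)$ is within $2\eta$ of $p_{\sigma,j}(t;u')-p_{\sigma,j}(t;u)$. Lemma~\ref{lem:hilbert} and the choice of $K$ now give
\[
|p_{\sigma,j}(t;u')-p_{\sigma,j}(t;u)|-2\eta\le\delta+\eta.\qedhere
\]
\end{proof}

\section{Credit numbers of specific classes}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
An $(\alpha,\beta)$-accurate learner has expected loss at most $\alpha+\beta$. So by Theorem~\ref{thm:lower}, a class with $s$ independent thresholds has credit number at least $s$. By Theorem~\ref{thm:upper}, applied with $\delta=n^{-\ln n}$, the credit number is at most the VC dimension. By Theorem~\ref{thm:growth} and~\eqref{eq:vc}, it is at most $k$ whenever $\Pi_\cH(n)=O(n^k)$.

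For Item 1, consider the hypotheses $(j,t)\mapsto1[t\ge a_j]$ on $[d]\times\N$, where $a\in\N^d$. This class has VC dimension $d$ and contains $d$ independent thresholds.

For Item 2 we place thresholds along the coordinate axes, as in~\cite{DS}. The half-space $\{x:\sum_jx_j/a_j\ge1\}$ contains $t\mathbf e_j$ if and only if $t\ge a_j$. So half-spaces contain $p$ independent thresholds, and their growth function is $O(n^p)$~\cite{AB}. Boxes have VC dimension $2p$, and the boxes around the origin give $2p$ independent thresholds on the points $\pm(N+1-t)\mathbf e_j$.

For Item 3, the label of an input is determined by the signs of a bounded number of polynomials of bounded degree in the $p$ parameters, where the bounds depend only on the architecture. By Warren's theorem~\cite{War} (see also~\cite{AB}), $O(n)$ such polynomials have $O(n^p)$ sign patterns. Hence $\Pi_\cH(n)=O(n^p)$.
\end{proof}

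\section{Conclusion}

In the worst case, the number of examples that a learner must credit equals the VC dimension. Our upper bounds need both $\eps$ and $\delta$ to be positive, and they make no claim about running time.

We close with a question. Is the credit number of every class equal to the largest number of independent thresholds that it contains? That number is a version, for a single class, of the op-dimension of Guingona and Hill~\cite{GH15}. The answer is positive when it is zero, by the equivalence of private and online learnability~\cite{ALMM,BLM}. The proof of Claim~\ref{cl:collision} falls short of the general statement because it counts all jumps, as the local dp-rank~\cite{GH11} does. In particular it pays for rows with $\phi_j(-1)=\phi_j(1)\ne\phi_j(0)$. Such rows resemble point functions, which can be learned without any credit.

\begin{thebibliography}{99}
\small
\bibitem{ABM} N.~Alon, R.~Bassily, and S.~Moran. Limits of private learning with access to public data. In \emph{NeurIPS}, 2019.
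\bibitem{ALMM} N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019. arXiv:1806.00949.
\bibitem{AB} M.~Anthony and P.~L.~Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{BNS} A.~Beimel, K.~Nissim, and U.~Stemmer. Private learning and sanitization: Pure vs.\ approximate differential privacy. \emph{Theory of Computing}, 12(1):1--61, 2016.
\bibitem{BHMZ} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.
\bibitem{Bun} M.~Bun. \emph{New Separations in the Complexity of Differential Privacy}. PhD thesis, Harvard University, 2016.
\bibitem{BLM} M.~Bun, R.~Livni, and S.~Moran. An equivalence between private classification and online prediction. In \emph{FOCS}, 2020.
\bibitem{Cai} Y.~Cai, V.~Gupta, Y.~Jiang, C.~Liaw, A.~Mehta, S.~Moran, G.~Velegkas, D.~Wang, and M.~K.~Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.
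\bibitem{Che} A.~Chernikov. Proper sample compression schemes for VC classes. arXiv:2611.40502, 2026.
\bibitem{DS} P.~Dharangutte and A.~Sanyal. New lower bounds for private PAC learning. arXiv:2610.41980, 2026.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{FW} S.~Floyd and M.~K.~Warmuth. Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \emph{Machine Learning}, 21(3):269--304, 1995.
\bibitem{GH11} V.~Guingona and C.~D.~Hill. On VC-density over indiscernible sequences. arXiv:1108.2554, 2011.
\bibitem{GH15} V.~Guingona and C.~D.~Hill. On a common generalization of Shelah's 2-rank, dp-rank, and o-minimal dimension. \emph{Annals of Pure and Applied Logic}, 166(4):502--525, 2015.
\bibitem{HLP} G.~H.~Hardy, J.~E.~Littlewood, and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, second edition, 1952.
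\bibitem{Hau} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J.\ Combin.\ Theory Ser.\ A}, 69(2):217--232, 1995.
\bibitem{HLW} D.~Haussler, N.~Littlestone, and M.~K.~Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115(2):248--292, 1994.
\bibitem{LMNP} R.~Livni, S.~Moran, K.~Nissim, and C.~Pabbaraju. Credit attribution and stable compression. In \emph{NeurIPS}, 2024. arXiv:2406.15916.
\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem{MY} S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 63(3), Article 21, 2016.
\bibitem{Ram} F.~P.~Ramsey. On a problem of formal logic. \emph{Proc.\ London Math.\ Soc.}, 30:264--286, 1930.
\bibitem{TS} A.~Thakurta and A.~Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. In \emph{COLT}, 2013.
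\bibitem{War} H.~E.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans.\ Amer.\ Math.\ Soc.}, 133:167--178, 1968.
\bibitem{Proper} \emph{Proper sample compression requires exponential size}. Preprint, arXiv:2612.44200.
\bibitem{Stable} \emph{Refuting the RTD, NCTD, and stable sample compression conjectures}. Preprint, arXiv:2612.23478.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:ramsey}}\label{app:ramsey}

Color each set $\{t_1<\dots<t_r\}\subseteq[N]$ by the list of the values $F(t_{\psi(1)},\dots,t_{\psi(r)})$, over all maps $\psi:[r]\to[r]$. There are at most $q^{r^r}$ colors. By Ramsey's theorem for hypergraphs, if $N$ is large enough then there is a set of size $B+r$ all of whose $r$-subsets have the same color. Let $Y$ consist of its $B$ smallest elements.

Given a tuple in $Y^r$, complete the set of its entries to an $r$-set $\{t_1<\dots<t_r\}$ using the discarded elements. The tuple is then $(t_{\psi(1)},\dots,t_{\psi(r)})$ for a map $\psi$ that depends only on its order type. So its value under $F$ depends only on its order type as well.\qed

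\section{Proof of Lemma~\ref{lem:hilbert}}\label{app:hilbert}

We may assume that $\gamma>\delta$. Let $g_a(v)=\min\{\nu_a(v)/P(v),\,e^\eps\}$ if $P(v)>0$, and let $g_a(v)=0$ otherwise. The measure $\nu_a-g_aP$ is nonnegative. Its total mass is $\nu_a(E)-e^\eps P(E)\le\delta$, where $E=\{v:\nu_a(v)>e^\eps P(v)\}$. Hence the numbers $G_{ab}=\Ex_P[g_a(v)v_b]$ satisfy
\[
\nu_a(v_b=1)-\delta\le G_{ab}\le\nu_a(v_b=1).
\]
So the differences $G_{ab}-G_{ba}$, for $a<b$, all have the same sign and have absolute value at least $\gamma-\delta$. Therefore
\[
\Bigl|\sum_{a\ne b}\frac{G_{ab}}{b-a}\Bigr|=\Bigl|\sum_{a<b}\frac{G_{ab}-G_{ba}}{b-a}\Bigr|\ge(\gamma-\delta)\sum_{r=1}^{K-1}\frac{K-r}r\ge(\gamma-\delta)K(\ln K-1).
\]

Hilbert's inequality~\cite[Section 8.12]{HLP} states that $\bigl|\sum_{a\ne b}x_ay_b/(b-a)\bigr|\le\pi\|x\|_2\|y\|_2$ for all real vectors $x,y$. For each $v$, apply it to $x=(g_a(v))_a$ and $y=v$. Since $\|v\|_2\le\sqrt K$ and $\Ex_P[g_a^2]\le e^\eps\Ex_P[g_a]\le e^\eps$, taking expectations gives
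\[
\Bigl|\sum_{a\ne b}\frac{G_{ab}}{b-a}\Bigr|\le\pi\sqrt K\Bigl(\sum_a\Ex_P[g_a^2]\Bigr)^{1/2}\le\pi Ke^{\eps/2}.
\]
Comparing the two bounds proves the lemma.\qed

\end{document}
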